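# Regularizing the Kalman Policy with Spectral Metrics: Only the Gramian Avoids Spurious Minima, and the Euclidean Penalty Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization allows policy optimization to learn the steady-state Kalman gain when the noise covariances are unknown and singular. Bier and Talebi recently penalized the gain in the Riemannian metric given by the closed-loop observability Gramian $Y_L$, and observed numerically that this outperforms the Euclidean penalty. We show that their choice is forced within a natural class. Among all metrics $f(Y_L)$ with $f$ positive and twice continuously differentiable, the regularized cost is free of spurious local minima for every observable system if and only if $f(y)=cy$. Every other $f$ fails on an open set of systems with two outputs and at most three states. The failure is also computational. At a fixed regularization weight, and even with known covariances, minimization to inverse-polynomial relative accuracy is NP-hard for $f(y)=y^a$ and every rational $a\ge0$ other than $a=1$. For $0\le a<1$, which includes the Euclidean penalty, it is NP-hard within a factor exponential in the state dimension, even with a single output. The Euclidean problem remains NP-hard, and can have exponentially many spurious minima, when the full state is measured without noise.

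## I. Introduction

The Kalman filter [1] is optimal only when it is tuned to the true noise covariances, and these are seldom known. Tuning it from measurements is the subject of adaptive filtering, from the innovation correlations of Mehra [2] to the methods surveyed in [3].

Policy optimization offers a direct route. The cost of the Linear Quadratic Regulator (LQR) is non-convex in the gain but gradient dominated, so local search finds the global optimum [4], [5]. Similar results hold for the Kalman gain [6], [7], and full-order Linear Quadratic Gaussian control has no spurious local minima [8]. Such structure is fragile: sharing one gain between two plants can already destroy it [9]. Nevertheless, penalties are often added to these costs, either to promote structure, with convergence guaranteed to stationary points [10], or to keep the iterates away from degenerate policies [11].

Singular covariances make the choice of penalty central, because the prediction error need not be coercive. Bier and Talebi [12] restore coercivity and gradient dominance with a squared norm in the Gramian metric of [13]. They then solve a sequence of regularized problems with decreasing weights. Their comparison with the Euclidean penalty is numerical. It leaves open whether that penalty is merely slower, and whether other metrics would serve equally well. Powers of the Gramian, used for natural gradient flows in [14], are obvious candidates.

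In this paper, we answer both questions for metrics that are matrix functions of the Gramian. Our contributions are threefold. First, after formulating the problem (§II), we prove that the multiples of the Gramian are the only $C^2$ metrics in this class that never create spurious minima (§III). Second, using two combinatorial encodings (§IV), we prove that every other nonnegative rational power of the Gramian gives an NP-hard problem (§V). Third, we show that the Euclidean problem is NP-hard even for $H=Q=I$ and $R=0$, where the unregularized solution is trivial (§V). By duality, LQR with weight decay is NP-hard. We conclude in §VI.

The closest earlier hardness results that we know concern stabilization with prescribed bounds on the entries of the gain [15]. Here stability is the only constraint, stabilizing gains are easy to compute, and the hardness comes entirely from the regularizer.

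## II. Background and Problem Formulation

Consider the system
$$x(t+1)=Ax(t)+\xi(t),\qquad y(t)=Hx(t)+\omega(t),$$
with $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^m$. The noises are white, zero-mean and uncorrelated, with covariances $Q,R\succeq0$. The pair $(A,H)$ is observable throughout.

A gain $L$ defines the predictor $\hat x(t+1)=A\hat x(t)+L(y(t)-H\hat x(t))$. Let $A_L=A-LH$, and let $\mathcal S$ be the set of gains for which $A_L$ is Schur stable. On $\mathcal S$, the Gramian $Y_L\succ0$ solves
$$Y_L=H^\top H+A_L^\top Y_LA_L, \tag{1}$$
and the steady-state mean-squared prediction error is [6]
$$J_{\rm MSE}(L)=\operatorname{tr}[(Q+LRL^\top)Y_L]+\operatorname{tr}R.$$

### A. Spectral Regularization

Each $C^2$ function $f:(0,\infty)\to(0,\infty)$ defines a metric $\operatorname{tr}[VW^\top f(Y_L)]$, which we call *spectral*. By diagonalization, any rule that builds a weight matrix from $Y_L$, and respects direct sums and orthogonal changes of coordinates, is such a matrix function. For $\gamma>0$, the regularized cost is
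$$J_f(L)=J_{\rm MSE}(L)+\gamma\operatorname{tr}[(I+LL^\top)f(Y_L)]. \tag{2}$$
The choice $f(y)=y$ is the Riemannian regularization of [12]. The choice $f\equiv1$ is the Euclidean penalty, up to the constant $\gamma n$.

A local minimizer in $\mathcal S$ is *spurious* if its cost exceeds $\inf_{\mathcal S}J_f$. It rules out gradient dominance on every sublevel set that contains it.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For stable $F$, $\mathbb L(F,\Xi)$ denotes the solution of $X=FXF^\top+\Xi$. It satisfies $\operatorname{tr}[H\,\mathbb L(A_L,\Xi)H^\top]=\operatorname{tr}[\Xi Y_L]$. The following cost-difference identity is standard [4].

**Lemma 1.** *Let $\tilde Q,\tilde R$ be symmetric and $\tilde C\in\mathbb R^{n\times m}$. Put $\Xi_L=\tilde Q-\tilde CL^\top-L\tilde C^\top+L\tilde RL^\top$ and $\tilde J(L)=\operatorname{tr}[\Xi_LY_L]$. If $L$ is stationary for $\tilde J$, then for every $L+E\in\mathcal S$,*
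$$\tilde J(L+E)-\tilde J(L)=\operatorname{tr}[ESE^\top Y_{L+E}],\qquad S=\tilde R+H\,\mathbb L(A_L,\Xi_L)H^\top .$$

*Proof.* Let $G=A_L\mathbb L(A_L,\Xi_L)H^\top+\tilde C-L\tilde R$. Subtracting the Lyapunov equations at $L+E$ and $L$ shows that the cost difference is $\operatorname{tr}[(ESE^\top-GE^\top-EG^\top)Y_{L+E}]$. Thus $\nabla\tilde J(L)=-2Y_LG$, and stationarity gives $G=0$. ∎

## III. Uniqueness of the Riemannian Regularization

We first record two cases in which the landscape is benign. The first is known [6], [12]. The second shows that Theorem 1 below needs two outputs.

**Proposition 1.** *Every stationary point of $J_f$ is a global minimizer if*

1. *$f(y)=cy$ with $c>0$; or*
2. *$m=1$ and $f(y)=y^a$ with $1\le a\le2$.*

*Proof.* For part 1, apply Lemma 1 with $\tilde Q=Q+c\gamma I$, $\tilde R=R+c\gamma I$ and $\tilde C=0$. Then $S\succ0$.

For part 2, the penalty is $\gamma\phi(Y_L,Y_LL)$, where $\phi(Y,z)=\operatorname{tr}Y^a+z^\top Y^{a-2}z$. This function is jointly convex [16]. Indeed, $z^\top(Y+tI)^{-1}z$ is jointly convex for $t\ge0$, and $y^{a-2}$ is a positive mixture of the functions $(y+t)^{-1}$ when $1<a<2$.

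Replace $\phi$ by its tangent plane at a stationary point $L$. Up to a constant, this gives a cost $\tilde J$ as in Lemma 1 that lies below $J_f$ and touches it at $L$. So $L$ is stationary for $\tilde J$. Since $m=1$ and $\phi$ is homogeneous of degree $a$, Euler's identity gives $S=R+\tilde J(L)=J_{\rm MSE}(L)+a\gamma\phi>0$. Hence $L$ minimizes $\tilde J$, and therefore $J_f$. ∎

To construct spurious minima, we use a notion that is stable under perturbation. Let $\Phi$ be continuous on an open subset of an affine space. A compact subset $K$ is a *trap* if
$$\inf\Phi<\min_K\Phi<\min_{\partial K}\Phi .$$
A trap contains a spurious local minimizer in its interior. It persists under perturbations of $\Phi$ that tend to zero uniformly on compact sets. The next lemma uses a large rank-one noise to confine the gain to a slice.

**Lemma 2.** *Let $\mathcal D=\{L\in\mathcal S:A_Lp=0\}$ for a vector $p$. If the restriction of $J_f$ to $\mathcal D$ has a trap, then $J_f$ has a trap in $\mathcal S$ once $Q$ is replaced by $Q+\tau pp^\top$ with $\tau$ large.*

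*Proof.* By (1), the replacement adds a constant and the term $\tau\Pi(L)$, where $\Pi(L)=(A_Lp)^\top Y_L(A_Lp)\ge0$ vanishes exactly on $\mathcal D$. Thicken the trap $K$ by a small closed ball normal to $\mathcal D$, obtaining a compact $K'\subset\mathcal S$. As $\tau\to\infty$, the minima of $J_f+\tau\Pi$ over $K'$ and $\partial K'$ converge to those of $J_f$ over $K$ and $\partial K$. The values on $\mathcal D$ do not change. ∎

**Theorem 1.** *Let $f:(0,\infty)\to(0,\infty)$ be $C^2$ and fix $\gamma>0$. Then $J_f$ has no spurious local minimizer for any observable $(A,H)$ and any $Q,R\succeq0$ if and only if $f(y)=cy$. For every other $f$, spurious minimizers occur on a nonempty open set of data with $n\le3$, $m=2$ and $Q,R\succ0$. They also occur with $R=0$.*

*Proof.* Sufficiency follows from Proposition 1. For necessity, we may take $\gamma=1$, since scaling $(Q,R,\gamma)$ together scales $J_f$. It suffices to find one trap with $R=0$, because traps persist under small changes of the data. We distinguish three cases.

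*Case 1: $f$ is not convex.* A two-point violation of Jensen's inequality gives a $2\times2$ matrix $M\succ0$ with $f(M)_{11}<f(M_{11})$. Necessarily $M_{12}\ne0$, and we may write
$$M=\begin{bmatrix}\kappa^2&\kappa x\\ \kappa x&h^2+x^2\end{bmatrix},\qquad \kappa,h,x>0.$$
Take the observable pair
$$A=\begin{bmatrix}0&0&t\\0&0&0\\ \kappa&0&0\end{bmatrix},\qquad H=\begin{bmatrix}0&h&0\\0&0&1\end{bmatrix}.$$
By Lemma 2 we may restrict to $A_Le_3=0$. On this slice, $A_L=[\kappa e_3\;\;u\;\;0]$ and $L=[-u/h\;\;te_1]$, where $u\in\mathbb R^3$ and $|u_2|<1$. Equation (1) gives
$$Ye_3=e_3,\quad Y_{11}=\kappa^2,\quad Y_{12}=\kappa u_3,\quad Y_{22}=h^2+u^\top Yu .$$
With $Q=t^2qI$, the function $t^{-2}J_f$ converges locally uniformly in $u$, as $t\to\infty$, to
$$\Phi(u)=q\operatorname{tr}Y+f(Y)_{11}.$$
For $q>0$, the sublevel sets of $\Phi$ are compact, because
$$Y_{22}=\sum_{k\ge0}\|HA_L^ke_2\|^2\ge\frac{h^2}{1-u_2^2}+u_3^2+(\kappa u_1+u_2u_3)^2 .$$

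If $u_3=0$, then $e_1$ is an eigenvector of $Y$, so $\Phi>f(\kappa^2)$. At $u=xe_3$ we have $Y=\operatorname{diag}(M,1)$, so $\Phi<f(\kappa^2)$ for small $q$. Thus $K=\{\Phi\le f(\kappa^2),\ u_3\ge0\}$ satisfies $\min_K\Phi<\min_{\partial K}\Phi$, and $u_3>0$ on $K$.

The reflection $u\mapsto(-u_1,u_2,-u_3)$ preserves $\Phi$. Adding $t^2\eta(e_1e_2^\top+e_2e_1^\top)$ to $Q$ adds $2\eta\kappa u_3$ to $\Phi$. For small $\eta>0$, each point of $K$ then costs more than its reflection, so $K$ is a trap.

*Case 2: $f$ is convex but not affine.* Choose $c_1$ with $f''(c_1)>0$. We claim that, for some $c_2>c_1$, the $2\times2$ Loewner matrix of divided differences $f[c_i,c_j]$ is not positive semidefinite.

Put $\Delta(y)=f(y)-f(c_1)$, so that $\Delta(y)>f'(c_1)(y-c_1)$ for $y>c_1$. If the claim fails, then $f'(c_1)\ge0$, and the determinant condition reads
$$f'(c_1)\,\Delta'(y)/\Delta(y)^2\ge(y-c_1)^{-2}.$$
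Integrating over $(y,\infty)$ gives $\Delta(y)\le f'(c_1)(y-c_1)$, a contradiction. The function $g(y)=f(y)/y$ is not constant near $c_1$, so after moving $c_1$ slightly we also have $g(c_1)\ne g(c_2)$.

Let $C=\operatorname{diag}(c_1,c_2)$, $H=C^{1/2}$ and $v=(1,1)^\top$. By Lemma 2 we may restrict to $A_L=uv^\top$. Then $Y_L=Y_s:=C+svv^\top$, and the value $s\ge0$ is taken exactly on the ellipse $u^\top Y_su=s$.

Choose $w$ with $w^\top C^{-1}w=1$ and $w^\top C^{-1}v=0$. Set $A=bw^\top$, $Q=\frac q2I$ and $\nu=v^\top C^{-1}v$. Then $LL^\top=bb^\top+\nu uu^\top$, and up to a constant the cost is
$$\Phi(u)=qs+\operatorname{tr}f(Y_s)+b^\top f(Y_s)b+\nu\,u^\top f(Y_s)u .$$
Its minimum over the ellipse is $qs+\mu(s)$, where
$$\mu(s)=\operatorname{tr}f(Y_s)+b^\top f(Y_s)b+\nu s\,\lambda_{\min}(g(Y_s)).$$
The function $\mu$ is $C^2$ near zero. For small $s>0$, the minimum is attained at exactly two opposite points.

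By the Daleckii–Krein formulas [17], the first two derivatives of $b^\top f(Y_s)b$ at zero are
$$\sum_{i,j}f[c_i,c_j]b_ib_j\qquad\text{and}\qquad2\sum_{i,j,k}f[c_i,c_k,c_j]b_ib_j .$$
The first form is negative on a nonempty open set. The second is positive at $b=e_1$, so it vanishes on no open set. Choosing a suitable direction for $b$ and then scaling it up, we obtain $\mu'<0$ and $\mu''\ne0$ on a small interval $[0,\delta]$.

If $\mu''<0$, take $q=-\mu'(s_0)$ with $s_0>0$ small. Then $qs+\mu(s)$ increases strictly on $[0,s_0]$ and lies below $\mu(0)$ at $s=\delta$. Hence $\{s\le s_0\}$ is a trap.

If $\mu''>0$, take $q=-\mu'(\delta/2)$. Then $\Phi$ has exactly two minimizers $\pm u_*$ on $\{s<\delta\}$. Adding $\eta u_*v^\top$ to $A$ replaces the last term of $\Phi$ by $\nu(u-\eta u_*)^\top f(Y_s)(u-\eta u_*)$. Now
$$\Phi(u)-\Phi(-u)=-4\eta\nu\,u_*^\top f(Y_s)u,$$
which is positive near $-u_*$ when $\eta>0$. A small closed ball about $-u_*$ is therefore a trap for small $\eta$.

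*Case 3: $f(y)=\alpha y+\beta$ with $\beta\ne0$.* Positivity of $f$ forces $\beta>0$. Take $n=2$, $H=hI$ and $Q=\beta h^{-4}I$, and write $F=A_L$. As $h\to0$, the function $h^2J_f/\beta$ converges locally uniformly to
$$\Phi(F)=\sum_{k\ge0}\|F^k\|^2+\|A-F\|^2,$$
which has compact sublevel sets. Let $A=10(e_1e_2^\top+e_2e_1^\top)$, so that $\Phi(F)=\Phi(F^\top)$. A symmetric stable $F$ has $|F_{12}|<1$, and hence $\Phi(F)>164$. On the other hand, $\Phi(5e_1e_2^\top)=152$.

Adding $\eta(e_2e_1^\top-e_1e_2^\top)$ to $A$ adds $2\eta(F_{12}-F_{21})$ and a constant to $\Phi$. For small $\eta>0$, this makes $\{\Phi\le160,\ F_{12}\ge F_{21}\}$ a trap. ∎

## IV. Two Combinatorial Encodings

We next encode MAX-CUT and 3-SAT, both of which are NP-hard [18].

The MAX-CUT reductions use the following conventions. The graph has $N\ge2$ vertices, and $\operatorname{cut}(\sigma)$ is the number of edges cut by $\sigma\in\{\pm1\}^N$. The scale parameters $\eta^{-1},\theta,\lambda,t,\tau$ are powers of $N$, chosen in this order, each large enough relative to the earlier ones. We write "poly" for a bound $N^c$ whose exponent does not depend on these parameters. We write $o(1)$ for a quantity that the parameters after $\eta^{-1}$ make smaller than any prescribed inverse power of $N$. Irrational coefficients are rounded with error $o(1)$.

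The first encoding adds a linear term to the sorting cost of Brockett [19].

**Lemma 3.** *Let $\alpha,\beta\in\mathbb R^N$ have norms at most poly and increasing entries with gaps at least one. Put $\kappa_{ij}=(\alpha_i-\alpha_j)(\beta_i-\beta_j)$. Let $W_{ij}=\sqrt{\kappa_{ij}}$ on the edges of the graph, and $W_{ij}=0$ elsewhere. For orthogonal $U$, define*
$$\Psi(U)=\sum_i\alpha_i\beta_i-\sum_{i,j}\alpha_i\beta_jU_{ij}^2-2\eta\langle W,U\rangle .$$

1. *If $\Psi(U)\le\eta^2$, then $\|U-\operatorname{diag}\sigma\|\le\frac12$ for some $\sigma\in\{\pm1\}^N$, and $\Psi(U)\ge-\eta^2(4\operatorname{cut}(\sigma)+\frac14)$.*
2. *For every $\sigma$, some $U$ with $\|U-\operatorname{diag}\sigma\|\le\frac12$ has $\Psi(U)\le-\eta^2(4\operatorname{cut}(\sigma)-\frac14)$.*

*Proof.* The matrix $(U_{ij}^2)$ is doubly stochastic. Summation by parts writes the first two terms of $\Psi$ as
$$\sum_{k,l<N}(\alpha_{k+1}-\alpha_k)(\beta_{l+1}-\beta_l)\Big[\min(k,l)-\sum_{i\le k,\,j\le l}U_{ij}^2\Big].$$
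Each bracket is nonnegative. For $k=l$, it equals both $\sum_{i\le k<j}U_{ij}^2$ and $\sum_{j\le k<i}U_{ij}^2$. The sum is therefore at least $\frac12\sum_{i\ne j}U_{ij}^2$.

Since $W$ has zero diagonal, $\Psi(U)\le\eta^2$ forces $U=\operatorname{diag}(\sigma)e^K$, with $K$ skew-symmetric and $\|K\|\le\eta\,\mathrm{poly}$. For such $K$,
$$\Psi(U)=\sum_{i<j}\big[\kappa_{ij}K_{ij}^2-2\eta W_{ij}(\sigma_i-\sigma_j)K_{ij}\big]+O(\eta^3\,\mathrm{poly}).$$
The sum is minimized at $K_{ij}=\eta W_{ij}(\sigma_i-\sigma_j)/\kappa_{ij}$, where it equals $-4\eta^2\operatorname{cut}(\sigma)$. ∎

The second encoding places one logical constraint at each of several frequencies. It also implies that deciding whether an affine family of polynomials has a stable member is NP-hard, a form of the static output feedback question discussed in [15]. We use it only as a tool and claim no priority for that consequence.

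**Lemma 4.** *From a 3-CNF formula in $N$ variables, one can compute in polynomial time a rational observable pair $(\bar A,\bar H)$ with one output and the following properties. Write its gains as $\ell=(x,r)\in\mathbb R^N\times\mathbb R^{n-N}$.*

1. *If $x\in\{\pm1\}^N$ satisfies the formula, then $(x,0)$ is stabilizing.*
2. *If $(x,r)$ is stabilizing and $\|r\|_\infty\le0.1$, then $\operatorname{sign}x$ satisfies the formula.*

*Proof.* Index the variables by $j\le N$ and the clauses by $N<j\le k$, and put $n=4k$. For $1\le|j|\le k$, let $\zeta_j=(j+\mathrm i)/(j-\mathrm i)$. These points lie on the unit circle, are at least $k^{-2}$ apart, and satisfy $\zeta_{-j}=\bar\zeta_j$. Let $\epsilon=\epsilon_0k^{-3}$, with $\epsilon_0$ a small rational constant. By partial fractions, every real monic polynomial of degree $n$ has a unique representation
$$\chi(z)=\prod_j(z-\zeta_j)^2\,\Big[1+\sum_j\Big(\frac{\epsilon p_j\zeta_j}{z-\zeta_j}+\frac{\epsilon^2q_j\zeta_j^2}{(z-\zeta_j)^2}\Big)\Big], \tag{3}$$
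with $p_{-j}=\bar p_j$ and $q_{-j}=\bar q_j$.

Set $x_j=\operatorname{Im}q_j$ for $1\le j\le N$. Let $s_j(x)$ be the sum of the three literals $\pm x_i$ in clause $j$. Define the nominal values
$$(p_j,q_j)=\begin{cases}(1+4\mathrm ix_j,\;-2+\mathrm ix_j),&1\le j\le N,\\ (1,\;\tfrac32+s_j(x)),&N<j\le k.\end{cases}$$
Let $r$ list the deviations of the other $n-N$ real coordinates from these values. The map $\ell\mapsto\chi$ is a rational affine bijection. The observer companion form, after a change of basis, therefore gives $(\bar A,\bar H)$ with $\det(zI-\bar A+\ell\bar H)=\chi(z)$.

For part 1, only five quadratics $s^2+p_js+q_j$ can occur. The clause quadratics have $p_j=1$ and $q_j\in\{\frac12,\frac52,\frac92\}$. The variable quadratics have discriminant $-7\pm4\mathrm i$, whose square roots have real part less than one in modulus. All their roots thus lie inside a fixed disc $\mathcal B$ whose closure is in the open left half-plane.

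For $z=\zeta_j(1+\epsilon s)$ with $s\in\overline{\mathcal B}$, the bracket in (3) equals $(s^2+p_js+q_j)/s^2+O(\epsilon_0)$. By Rouché's theorem, $\chi$ has two roots in each of the $2k$ disjoint discs $\zeta_j(1+\epsilon\mathcal B)$. These discs lie inside the unit circle, so $\chi$ is stable.

For part 2, recall that $\operatorname{Re}\frac{\zeta}{\zeta-\lambda}>\frac12$ when $|\lambda|<|\zeta|=1$, with equality when $\lambda\ne\zeta$ is on the circle. For stable $\chi$, we have $q_j\ne0$, and (3) gives
$$\frac n2<\operatorname{Re}\frac{\zeta_j\chi'(\zeta_j)}{\chi(\zeta_j)}=\frac{n-2}2+\operatorname{Re}\frac{p_j}{\epsilon q_j}.$$
Hence $\operatorname{Re}(p_j\bar q_j)>0$ for every $j$.

If $|x_j|\le0.6$ for some variable, this real part is at most $-(0.9)(1.9)+4(0.36)+0.06<0$. So every $|x_j|$ exceeds $0.6$. If $\operatorname{sign}x$ violated clause $j$, we would then have $\operatorname{Re}q_j<-0.2$, and $\operatorname{Re}(p_j\bar q_j)<-0.18+0.01<0$. This is again impossible. ∎

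## V. Complexity Analysis

To *minimize $J_f$ within a factor $\varrho$* is to compute, from rational $(A,H,Q,R)$, a gain $L\in\mathcal S$ with $J_f(L)\le\varrho\inf J_f$. We call this task NP-hard if a polynomial-time algorithm for it would imply $\mathrm P=\mathrm{NP}$. The covariances are part of the input, so the difficulty is not statistical.

**Theorem 2.** *Fix rational $\gamma>0$ and $a\ge0$ with $a\ne1$, and let $f(y)=y^a$.*

1. *If $a<1$, then for every fixed $c$, minimizing $J_f$ within a factor $2^{n^c}$ is NP-hard, even for $m=1$, $Q=I$ and $R=1$.*
2. *If $a>1$, then for some $c$, minimizing $J_f$ within a factor $1+n^{-c}$ is NP-hard, even for invertible $H$ and $R=0$.*

*Proof of part 1.* Let $\bar Y_\ell$ be the Gramian of the pair in Lemma 4. We can compute a number $M\ge1$ of polynomial bit length such that

- $\bar Y_\ell\preceq MI$ for every stabilizing $\ell=(x,0)$ with $x\in\{\pm1\}^N$;
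- $\bar Y_\ell\succeq M^{-1}I$ for every stabilizing $\ell$.

The first bound is Cramer's rule applied to (1). For the second, note that $\bar Y_\ell\succeq\mathcal O_\ell^\top\mathcal O_\ell$, where $\mathcal O_\ell$ is the closed-loop observability matrix. Its determinant is a nonzero rational number independent of $\ell$. Its norm is at most exponential in a polynomial of $n$, because stable monic polynomials have coefficients bounded by $2^n$. This bounds its least singular value from below.

For $\theta\ge1$ and $h>0$, put $T=\operatorname{diag}(\theta I_N,I)$, $A=T^{-1}\bar AT$ and $H=h\bar HT$. The gain $\ell$ corresponds to $L=v/h$, where $v=(x/\theta,r)$. Its Gramian is $Y_L=h^2Z$, where $Z=T\bar Y_\ell T$. Therefore
$$h^{2-2a}J_f=\gamma\,v^\top Z^av+\gamma h^2\operatorname{tr}Z^a+h^{2-2a}\big(1+h^2\operatorname{tr}Z+\ell^\top\bar Y_\ell\ell\big). \tag{4}$$

Suppose the formula has a satisfying assignment $x$. At $\ell=(x,0)$, Hölder's inequality gives
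$$v^\top Z^av\le(v^\top Zv)^a(v^\top v)^{1-a}\le MN\theta^{-2(1-a)}=:\delta .$$
On the other hand, $Z\succeq M^{-1}I$, so every stabilizing gain with $\|r\|_\infty>0.1$ has $v^\top Z^av\ge1/(100M)$.

Choose $\theta$ so that $2\delta\cdot2^{n^c}<1/(100M)$. Then, using the bound $\bar Y_\ell\preceq MI$, choose $h$ so that the last two terms of (4) sum to at most $\gamma\delta$ at every stabilizing $(x,0)$ with $x\in\{\pm1\}^N$. Both numbers have polynomial bit length. Any gain within a factor $2^{n^c}$ of the infimum now has $\|r\|_\infty\le0.1$, and so yields a satisfying assignment by Lemma 4. Testing the returned assignment decides 3-SAT. ∎

*Proof of part 2.* After scaling $Q$, we may take $\gamma=1$. The plan is to force the Gramian close to a prescribed matrix. As in covariance control [20], the gains with a given Gramian are parametrized by orthogonal matrices, and on these the penalty reduces to $\Psi$.

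*Construction.* Let
$$D=\operatorname{diag}(1,\dots,N),\quad P=N^{c_0}\operatorname{diag}(N,\dots,1),\quad P'=(I+D^2)P^{-1},\quad \Lambda=P^2+I+D^2.$$
For a large integer $c_0$ depending on $a$, the sequences $\alpha_i=-\Lambda_{ii}^{a-1}$ and $\beta_j=j^2$ satisfy the hypotheses of Lemma 3. With the matrix $W$ of that lemma, put $w=\eta\Lambda^{1/2-a}WD^{-1}$ and
$$H=\begin{bmatrix}-\theta P'&P\\ \theta I&I\end{bmatrix},\quad B=\begin{bmatrix}0\\I\end{bmatrix},\quad A=[\,tB\;\;Bw\,]H,\quad Q=\tau H^{-1}\operatorname{diag}(I,0)H^{-\top}.$$
Write $L=[\,tB-e\;\;Bw-u\,]$ with $e,u\in\mathbb R^{2N\times N}$. Then $A_L=[e\;u]H$, and
$$Y=H^\top\big(I+[e\;u]^\top Y[e\;u]\big)H, \tag{5}$$
$$J_f-\tau N=\tau\|Y^{1/2}e\|^2+\operatorname{tr}Y^a+\|Y^{a/2}(tB-e)\|^2+\|Y^{a/2}(Bw-u)\|^2. \tag{6}$$
Since $H$ is invertible, a positive definite solution of (5) certifies stability.

The choice $e=0$, $u=B\Lambda^{-1/2}D$ has the solution $Y=\operatorname{diag}(\theta^2(P'^2+I+D^2),\Lambda)$. For $t\ge\theta^a$, it makes (6) at most $t^2\,\mathrm{poly}$. Thus $\inf J_f$ is bounded by a power of $N$. It suffices to recover a maximum cut from any gain whose cost is within $\eta^2/2$ of the infimum. Fix such a gain.

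*The Gramian.* We have $Y\succeq H^\top H\succeq I/\mathrm{poly}$. By (5) and (6), $Y$ and $u$ are bounded by powers of $N$ independent of $\tau$, while $\|Y^{1/2}e\|\le t\,\mathrm{poly}/\sqrt\tau$. So $e$ contributes only $o(1)$ to (5) and to the third term of (6).

It follows that $\|Y^{a/2}B\|\le\mathrm{poly}$, and Jensen's inequality gives $\|B^\top YB\|\le\mathrm{poly}$. With $\Gamma=u^\top Yu$, equation (5) becomes
$$Y=\begin{bmatrix}\theta^2(P'^2+I+\Gamma)&\theta(\Gamma-D^2)\\ \theta(\Gamma-D^2)&P^2+I+\Gamma\end{bmatrix}+o(1).$$
In particular, $\|\Gamma\|\le\mathrm{poly}$. By the minimax principle, $Y$ has $N$ eigenvalues in $[\theta^2,\theta^2\mathrm{poly}]$ and $N$ eigenvalues in $[1/\mathrm{poly},\mathrm{poly}]$.

Let $\Pi$ be the spectral projector for the large eigenvalues. The bound on $Y^{a/2}B$ gives
$$\|YB\|\le(1+\theta^{2-a})\,\mathrm{poly},\qquad\|Y^{1/2}\Pi B\|\le\theta^{1-a}\,\mathrm{poly}.$$
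Since $a>1$, the first inequality yields $\Gamma=D^2+o(1)$. The second shows that $\ker\Pi$ has an orthonormal basis matrix $V=B+o(1)$, with $V^\top YV=\Lambda+o(1)$.

*The orthogonal factor.* Put $z=Y^{1/2}u$ and $z_0=Y^{1/2}Bw$. Then $z^\top z=\Gamma$, $\Pi z_0=o(1)$ and $V^\top z_0=\Lambda^{1/2}w+o(1)$. The last term of (6) is
$$\mathcal E(z)=\|Y^{(a-1)/2}\Pi(z-z_0)\|^2+\|(V^\top YV)^{(a-1)/2}V^\top(z-z_0)\|^2 .$$
For orthogonal $O$, replacing $[e\;u]$ by $Y^{-1/2}OY^{1/2}[e\;u]$ preserves (5). It changes the first three terms of (6) by $o(1)$ and replaces $z$ by $Oz$. Consequently,
$$\mathcal E(z)\le\mathcal E(z')+\eta^2/2+o(1)\quad\text{whenever }z'^\top z'=\Gamma. \tag{7}$$

For an orthogonal $N\times N$ matrix $U'$, take $z'=\Pi z_0+VU'(\Gamma-z_0^\top\Pi z_0)^{1/2}$. Then
$$\mathcal E(z')=\|\Lambda^{(a-1)/2}(U'D-\Lambda^{1/2}w)\|^2+o(1)=\Psi(U')+C_0+o(1),$$
where $C_0$ does not depend on $U'$.

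In particular $\mathcal E(z)\le\mathrm{poly}$, which forces $\Pi z=o(1)$. The polar decomposition then gives $V^\top z=UD+o(1)$ with $U$ orthogonal, so $\mathcal E(z)\ge\Psi(U)+C_0-o(1)$. By (7),
$$\Psi(U)\le\min\Psi+\eta^2/2+o(1).$$
Lemma 3 shows that the signs of the diagonal of $U$ form a maximum cut. They can be read from the gain, because $B^\top u=\Lambda^{-1/2}UD+o(1)$. ∎

For one output, Proposition 1 and part 1 show that the exponent used in [12] lies exactly at a threshold. Every smaller nonnegative rational exponent gives an inapproximable problem, while the exponents in $[1,2]$ give no spurious stationary points.

Part 1 uses badly scaled coordinates. For the Euclidean penalty, hardness persists with identity observation and process-noise matrices.

**Theorem 3.** *Fix a rational $\gamma>0$, and let $f\equiv1$, $H=Q=I$ and $R=0$.*

1. *For some $c$, minimizing $J_f$ within a factor $1+n^{-c}$ is NP-hard, even when the entries of $A$ have polynomially bounded numerators and denominators.*
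2. *For every even $n\ge4$, there is an $A$ for which $J_f$ has at least $2^{n/2}-2$ spurious local minimizers, in distinct components of one sublevel set.*

*Proof.* Apply Lemma 3 with $\alpha_i=\beta_i=i$. Let $D=\operatorname{diag}(1,\dots,N)$, $n=2N$ and $A=t(B_0+B_1)$, where
$$B_0=\begin{bmatrix}\lambda I+D&0\\0&-\lambda I-D\end{bmatrix},\qquad B_1=-\frac\eta\lambda\begin{bmatrix}0&W\\0&0\end{bmatrix}.$$
Here $J_f=\sum_{k\ge0}\|A_L^k\|^2+\gamma\|A-A_L\|^2+\gamma n$. Substitute $A_L=\frac{\gamma t}{1+\gamma}Z$ and complete the square. Up to an additive constant, $J_f=\frac{\gamma^2t^2}{1+\gamma}\Phi(Z)$, where
$$\Phi(Z)=\|Z-B_0\|^2-\tfrac12\|B_0\|^2-2\langle Z,B_1\rangle+\mathcal T(Z).$$
The term $\mathcal T$ collects the powers $k\ge2$. It vanishes when $Z^2=0$, and it is at least a positive constant times $t^2\|Z^2\|^2$.

Suppose $\Phi(Z)\le1$. Then $\|Z\|\le\lambda\,\mathrm{poly}$, $|\langle Z,B_1\rangle|\le\mathrm{poly}$ and $\|Z^2\|\le\lambda\,\mathrm{poly}/t$. Let $P$ project onto the left singular vectors of $Z$ with singular values above $t^{-1/2}$, and put $P^\perp=I-P$. Then
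$$\|P^\perp Z\|\le\sqrt{n/t},\qquad\|ZP\|\le\sqrt t\,\|Z^2\|.$$
Thus $\|Z-PZP^\perp\|\le\lambda\,\mathrm{poly}/\sqrt t$. Put $\Sigma=2P-I$. Splitting the symmetric matrix $B_0$ into blocks along $P$ gives
$$\|Z-B_0\|^2-\tfrac12\|B_0\|^2=\|Z-PB_0P^\perp\|^2+\tfrac18\|\Sigma B_0+B_0\Sigma\|^2+o(1). \tag{8}$$
Both squares on the right are therefore at most poly. In the original block coordinates,
$$\|\Sigma B_0+B_0\Sigma\|^2\ge4\lambda^2\big(\|\Sigma_{11}\|^2+\|\Sigma_{22}\|^2\big)+2\|D\Sigma_{12}-\Sigma_{12}D\|^2 .$$
Hence the diagonal blocks of $\Sigma$ are $o(1)$. Since $\Sigma^2=I$, we get $\Sigma_{12}=U+o(1)$ for an orthogonal $U$. The first square on the right of (8) then gives
$$\frac Z\lambda=\frac12\begin{bmatrix}I&-U\\U^\top&-I\end{bmatrix}+o(1). \tag{9}$$
Combining these estimates,
$$\Phi(Z)\ge\tfrac14\|DU-UD\|^2-\eta\langle W,U\rangle-o(1)=\tfrac12\Psi(U)-o(1).$$

Conversely, given an orthogonal $U$, take $\Sigma=\left[\begin{smallmatrix}0&U\\U^\top&0\end{smallmatrix}\right]$ and $Z=PB_0P^\perp$. Then $Z^2=0$, so the gain is stabilizing. Moreover, (9) holds and $\Phi(Z)=\frac12\Psi(U)+o(1)$.

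The sublevel set $\{\Phi\le\eta^2/4\}$ is a compact subset of $\mathcal S$, since the cost bounds $\|A_L\|$ and keeps the spectral radius away from one. By Lemma 3 and (9), no diagonal entry of $-Z_{12}$ vanishes on this set. The sign pattern $\sigma$ of that diagonal therefore splits the set into disjoint compact pieces.

By Lemma 3, all $2^N$ pieces are nonempty, and the minimum of $\Phi$ on piece $\sigma$ is within $\eta^2/4$ of $-2\eta^2\operatorname{cut}(\sigma)$. Each piece contains a local minimizer of $J_f$, which is spurious unless $\sigma$ is a maximum cut. A path graph has exactly two maximizing sign patterns, which proves part 2.

Finally, a gain with $\Phi\le\min\Phi+\eta^2/16$ lies in the piece of a maximum cut. Since $\inf J_f$ is bounded by a power of $N$, part 1 follows. ∎

In Theorem 3, the unregularized optimum is simply $L=A$, and the Riemannian-regularized optimum solves a Riccati equation [12]. After transposition, the theorem also applies to LQR with identity input matrix, state weight and initial covariance, zero input weight, and the penalty $\gamma\|K\|^2$ on the feedback gain.

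## VI. Conclusions

We determined which $C^2$ spectral metrics regularize Kalman policy optimization without creating spurious local minima on any observable system. Up to scale, the only one is the Gramian metric used by Bier and Talebi. Every other nonnegative rational power of the Gramian, including the Euclidean metric, leads to an NP-hard problem.

These are worst-case statements about the regularized problem at a fixed weight. They rule out any general analysis of continuation that relies on solving each regularized stage globally by local search. They do not show that continuation with another penalty must fail to reach the Kalman gain as the weight tends to zero. Whether every nonlinear $f$ gives an NP-hard problem, and exactly which metrics are benign for a single output, remain open.
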